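\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle#1,#2\rangle}
\newcommand{\reals}{\mathbf{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\def\a{{\mathbf a}}\def\b{{\mathbf b}}\def\g{{\mathbf g}}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\u{{\mathbf u}}\def\v{{\mathbf v}}\def\w{{\mathbf w}}\def\d{{\mathbf d}}
\def\A{{\mathbf A}}\def\bC{{\mathbf C}}\def\bS{{\mathbf S}}\def\bP{{\mathbf P}}\def\bQ{{\mathbf Q}}
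\def\bxi{{\boldsymbol\xi}}
\def\E{{\mathbb E}}\def\PP{{\mathbb P}}
\def\cX{{\mathcal X}}\def\cK{{\mathcal K}}\def\cL{{\mathcal L}}\def\cE{{\mathcal E}}\def\cV{{\mathcal V}}
\def\eps{\varepsilon}

\begin{document}

\title{Accelerated Randomized Bregman Descent for Chord-Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize a convex function over a product of known convex bodies, of dimensions $N_i$ with sum $N$, using directional derivatives only. The gradient may blow up at the boundary. In place of a given reference function we assume \textit{chord smoothness}: along every segment in block $i$, the objective is $L_i$-smooth relative to a one-dimensional entropy of order $\gamma\in[0,1]$, scaled to the segment. Order $1$ covers the Shannon and von Neumann entropies, and order $0$ covers Burg's entropy. We give a randomized method that finds an $\eps$-solution with probability $9/10$ from $\tO(N+N\sqrt{\cL/\eps})$ directional derivatives, where $\cL=\sum_iL_iN_i^{1-\gamma}$. Thus the fully accelerated exponent holds for every order and every shape of the bodies. This includes the Kullback--Leibler and Itakura--Saito settings, in which the existing bounds for Bregman coordinate descent give no acceleration. At moderate accuracy the bound is worst-case optimal up to logarithms for one block with $\gamma=1$, and for scalar blocks with any $\gamma$. It counts queries, not arithmetic operations.
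\end{abstract}

\section{Introduction}
We study the problem
\begin{align}
\mathop{\text{minimize}}_{\x\in\cX}\; f(\x),\qquad \cX=\cX_1\times\cdots\times\cX_n,\label{problem}
\end{align}
where $f$ is convex, $\cX_i\subset\reals^{N_i}$ is a convex body, and $N=\sum_iN_i$. The case $n=1$ is an arbitrary convex body, and the case $n=N$ is a box.

When $\nabla f$ is Lipschitz-continuous in the Euclidean norm, accelerated coordinate and random-direction methods need $\mathcal O(N\eps^{-1/2})$ scalar queries \cite{nesterov2012,nesterov2017,gorbunov2022}. Objectives built from entropies and likelihoods have unbounded gradients, and the usual substitute is smoothness relative to a reference function \cite{bauschke2017,lu2018}. Gao, Lu, Liu and Chu \cite{gao2020} impose this condition one block at a time. Their randomized Bregman coordinate descent (RBCD) method takes $\mathcal O(n\eps^{-1})$ block steps. Their accelerated bound is $\mathcal O(n\eps^{-1/\gamma})$, where $\gamma$ is a scaling exponent of the Bregman distance, modeled on the triangle scaling property of \cite{hanzely2021}. However, $\gamma=1$ for the Kullback--Leibler (KL) divergence and $\gamma=0$ for the Itakura--Saito (IS) distance. The bound therefore gives no acceleration in either of the two applications in \cite{gao2020}.

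For full-gradient methods this obstacle is real. The rate $1/k$ cannot be improved for general reference functions \cite{dragomir2022}, and deterministic methods cannot improve it even for the Shannon entropy on a high-dimensional simplex \cite{aguirre2026}. These lower bounds count gradients. They leave open what can be done by spending $N$ scalar queries at $N$ different points. A second difficulty is that Bregman methods must be given a suitable reference function, and on a general convex body there may be no useful one (Remark~\ref{rem:nokernel}).

This paper addresses both difficulties with one method. Table~\ref{tab} compares the bounds, and our contributions are the following.
\begin{enumerate}
\item We introduce \textit{chord smoothness}, which asks for relative smoothness only on the segments inside each block. It is affine invariant and involves no multivariate reference function.
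\item For convex chord-smooth $f$, we prove that $\tO(N+N\sqrt{\cL/\eps})$ directional derivatives suffice, where $\cL=\sum_iL_iN_i^{1-\gamma}$. The order $\gamma$ changes only the power of the block dimension, never the power of $\eps$.
\item We obtain full acceleration under coordinate-wise smoothness relative to Burg's entropy on a box, and for entropic objectives on every convex body. We also cover bounded, twice continuously differentiable reference functions with triangle scaling exponent at least $1$, without knowing them.
\item We prove an inequality that compares the Hessians of the entropic barrier at two arbitrary points (Lemma~\ref{lem:geometry}). It shows that whenever the local geometries of the two iterates disagree, the momentum step decreases the barrier enough to pay for the disagreement.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Smoothness & Reference function & Scalar queries\\ \hline
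\cite{nesterov2017} & Euclidean & quadratic & $\mathcal O(N\eps^{-1/2})$\\ \hline
\cite{bauschke2017,lu2018}, RBCD \cite{gao2020} & relative & given & $\mathcal O(N\eps^{-1})$\\ \hline
\cite{hanzely2021}, accelerated RBCD \cite{gao2020} & relative, exponent $\gamma>0$ & given & $\mathcal O(N\eps^{-1/\gamma})$\\ \hline\hline
\textbf{This paper} & chord, $\gamma=1$, any bodies & not needed & $\tO(N\eps^{-1/2})$\\ \hline
\textbf{This paper} & chord, $\gamma=0$, box & not needed & $\tO(N\eps^{-1/2})$\\ \hline
\textbf{This paper} & chord, $\gamma=0$, any bodies & not needed & $\tO(N^{3/2}\eps^{-1/2})$\\ \hline
\end{tabular}
\caption{Bounds for convex $f$, with a block gradient counted as $N_i$ queries. The earlier bounds fix the initial gap and the smoothness constant times the initial Bregman distance. Ours fix $\sum_iL_i$.}
\label{tab}
\end{table}

Our result concerns oracle complexity. The directions are dense, and on a general body each iteration involves integration over that body. The constant $\cL$ refers to the whole feasible set rather than to the initial distance. For $\eps<\cL/N^2$, cutting-plane methods \cite{nemirovski1983} use fewer queries.

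Several ingredients are borrowed. Descending when the gradient is large and taking a mirror step when it is small is the idea behind linear coupling \cite{allenzhu2017}, and our averaging inequality is the one in \cite{cutkosky2019}. Exploration along the Hessian of a barrier comes from \cite{abernethy2008}, and the entropic barrier from \cite{bubeck2019}. Our sampling rule is a matrix relative of the square-root importance sampling in \cite{allenzhu2016}. We also use two recent theorems of convex geometry \cite{klartag2025,bizeul2025}.

\section{Preliminaries}
\textbf{Notation}. We write $D_h(\y,\x)=h(\y)-h(\x)-\inn{\nabla h(\x)}{\y-\x}$. For a positive definite $\bP$, let $|\v|_{\bP}=(\v^T\bP\v)^{1/2}$. The geometric mean of positive definite matrices is
$\bP\#\bQ=\bP^{1/2}(\bP^{-1/2}\bQ\bP^{-1/2})^{1/2}\bP^{1/2}$. In coordinates where $\bP=\mathbf I$ and $\bQ=\diag(\rho_j^2)$, it equals $\diag(\rho_j)$. A block vector $\v_i$ is identified with its extension by zeros. The letters $c,c_0,c_1,\dots$ denote positive universal constants, and $\Ent$ is differential entropy.

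For a convex body $\cK\subset\reals^d$ and $\x\in\inte\cK$, define a global and a local norm by
\begin{align}
\norm{\v}_\cK=\inf\{s>0:\v/s\in\cK-\cK\},\qquad
\norm{\v}_{\cK,\x}=\inf\{s>0:\x\pm\v/s\in\cK\}.
\end{align}
We write $\norm{\v}$ and $\norm{\v}_\x$ when the body is clear. Always $\norm{\v}\le\norm{\v}_\x$.

\textbf{Entropic Barrier}. Let $\Phi_\cK$ be the convex conjugate of $\boldsymbol\zeta\mapsto\log\int_\cK e^{\inn{\boldsymbol\zeta}{\y}}d\y$. For $\x\in\inte\cK$, let $p_\x$ be the density on $\cK$ proportional to $e^{\inn{\nabla\Phi_\cK(\x)}{\cdot}}$. We use the following known facts.
\begin{itemize}
\item[(F1)] \cite{bubeck2019,chewi2023} The density $p_\x$ is log-concave, with mean $\x$ and covariance $\nabla^2\Phi_\cK(\x)^{-1}$. Its entropy is $-\Phi_\cK(\x)$, the largest among densities on $\cK$ with mean $\x$. The function $\Phi_\cK$ is a $d$-self-concordant barrier, minimized at the centroid. In particular, $\inn{\nabla\Phi_\cK(\x)}{\y-\x}\le d$ for $\y\in\cK$.
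\item[(F2)] \cite[Ch.~5]{nesterov2018} Let $\psi$ be self-concordant with positive definite Hessian, and let $r=|\v|_{\nabla^2\psi(\x)}$. If $r<1$, then $\x+\v\in\operatorname{dom}\psi$. If $r\le1/2$, then $D_\psi(\x+\v,\x)\le r^2$. Whenever $\x+\v\in\operatorname{dom}\psi$,
\[
D_\psi(\x+\v,\x)\ge r-\log(1+r),\qquad \inn{\nabla\psi(\x+\v)-\nabla\psi(\x)}{\v}\ge r^2/(1+r).
\]
The conjugate $\psi^*$ is also self-concordant.
\item[(F3)] (Slicing theorem \cite{klartag2025,ball1988}.) A log-concave density on $\reals^j$ with identity covariance is bounded by $c_1^j$. Hence its entropy is at least $-j\log c_1$.
\item[(F4)] \cite[Theorem~1.5 and Corollary~1.6]{bizeul2025} Let $X$ be a centered log-concave vector in $\reals^d$, $d\ge2$, and let $G$ be a centered Gaussian vector with the same covariance. Then $\E\,q(G)\le c_2\log d\cdot\E\,q(X)$ for every finite, nonnegative, positively homogeneous convex function $q$.
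\item[(F5)] \cite{anderson1955} Decreasing the covariance of a centered Gaussian vector in the semidefinite order does not decrease the probability of a symmetric convex set.
\end{itemize}

\textbf{Problem Formulation}. A \textit{query} chooses $\x\in\inte\cX$ and $\v\in\reals^N$, and returns $\inn{\nabla f(\x)}{\v}$. Computations that involve only $\cX$ are free. Let $\x^0$ be the centroid of $\cX$ and $f^*=\inf_{\inte\cX}f$.
\begin{assump}\label{ass:basic}
The function $f$ is convex and differentiable on $\inte\cX$, and a finite bound $\Delta_0\ge f(\x^0)-f^*$ is known.
\end{assump}
One may take $\Delta_0=\max_{\y\in\cX}\inn{\nabla f(\x^0)}{\x^0-\y}$, which costs $N$ queries. Only the logarithm of $\Delta_0$ will matter.

\section{Chord Smoothness}
For $\gamma\in[0,1]$, let $e_\gamma$ be a function on $(0,1)$ with $e_\gamma''(t)=t^{\gamma-2}+(1-t)^{\gamma-2}$. Up to affine terms, $e_1(t)=t\log t+(1-t)\log(1-t)$ and $e_0(t)=-\log t-\log(1-t)$.

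\begin{define}[Chord Smoothness]
A differentiable function $\phi$ on $\inte\cK$ is $(L,\gamma)$-chord smooth on $\cK$ if, for every segment $[\a,\b]\subset\cK$ that meets $\inte\cK$, the function
\begin{align}
t\mapsto L\norm{\b-\a}_\cK^{\gamma}\,e_\gamma(t)-\phi(\a+t(\b-\a))
\end{align}
is convex on $(0,1)$.
\end{define}
If $h$ is $(L,\gamma)$-chord smooth and $L'h-\phi$ is convex, then $\phi$ is $(LL',\gamma)$-chord smooth. The next lemma gives a descent inequality and a second-order test.

\begin{lemma}\label{lem:descent}
(i) If $\phi$ is $(L,\gamma)$-chord smooth and $\norm{\v}_\x\le1/2$, then
\begin{align}
D_\phi(\x+\v,\x)\le5L\norm{\v}^\gamma\norm{\v}_\x^{2-\gamma}.\label{eq:descent}
\end{align}
(ii) If $\phi$ is twice differentiable and $\v^T\nabla^2\phi(\x)\v\le L\norm{\v}^\gamma\norm{\v}_\x^{2-\gamma}$ for all $\x,\v$, then $\phi$ is $(L,\gamma)$-chord smooth.
\end{lemma}

\begin{remark}\label{rem:examples}
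The following hold on every convex body $\cK$. Let $\ell_j$ be affine functions that are positive on $\inte\cK$. Their coefficients may have either sign.
\begin{itemize}
\item[(i)] A function with $\v^T\nabla^2\phi\,\v\le L\norm{\v}^2$ is $(L,\gamma)$-chord smooth for every $\gamma$.
\item[(ii)] If $\sum_j\ell_j\le m$ on $\cK$, then $\sum_j\ell_j\log\ell_j$ is $(2m,1)$-chord smooth. So is $\tr(\bP\log\bP)$, if $\bP(\x)$ is affine, positive definite on $\inte\cK$, and of trace at most $m$.
\item[(iii)] If $b_j\ge0$, then $-\sum_jb_j\log\ell_j$ is $(\sum_jb_j,0)$-chord smooth.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:nokernel}
No reference function of small oscillation serves the whole class. On $[0,1]^N$, each $\phi_j(\x)=x_j\log x_j$ is $(2,1)$-chord smooth. If $h-\phi_j$ is convex for every $j$, then $h-\sum_j\phi_j$ is convex in each variable separately. Jensen's inequality over $\{1/4,3/4\}^N$ then gives $\sup h-\inf h\ge N/16$.
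\end{remark}

Conversely, chord smoothness contains the exponents in $[1,2]$ that \cite{gao2020,hanzely2021} consider for acceleration, at the price of a logarithm. Triangle scaling with any exponent at least $1$ implies
\begin{align}
D_h\big((1-s)\u+s\v,(1-s)\u+s\w\big)\le sD_h(\v,\w),\qquad s\in[0,1].\label{eq:tsp}
\end{align}

\begin{prop}\label{prop:tsp}
Let $h$ be convex and twice continuously differentiable on $\inte\cK\subset\reals^d$. Suppose that \eqref{eq:tsp} holds there and that $\sup h-\inf h\le\Omega$. For $0<\eta\le1/2$, let $\cK^\eta$ be $\cK$ shrunk by the factor $1-\eta$ about its centroid. Then $h$ is $(250\,\Omega\log\frac{d+1}{\eta},1)$-chord smooth on $\cK^\eta$.
\end{prop}

As in \cite{gao2020}, we impose smoothness on one block at a time.
\begin{assump}\label{ass:chord}
There are known $\gamma\in[0,1]$ and $L_1,\dots,L_n>0$ such that $\x_i\mapsto f(\x)$ is $(L_i,\gamma)$-chord smooth on $\cX_i$ whenever the other blocks are fixed at interior points. We set $\cL=\sum_iL_iN_i^{1-\gamma}$.
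\end{assump}

\section{Accelerated Randomized Bregman Descent}
The \textit{accelerated randomized Bregman descent} (ARBD) method builds its reference function from the feasible set:
\begin{align}
\Phi(\x)=\sum_{i=1}^n\omega_i\Phi_{\cX_i}(\x_i),\qquad\omega_i=1+\frac{NL_i}{\cL N_i^\gamma}.
\end{align}
Since $\omega_i\ge1$, the function $\Phi$ is self-concordant. The weights satisfy
\begin{align}
\sum_i\omega_iN_i=2N,\qquad \frac{L_i}{\omega_i}\le\frac{\cL}{N}N_i^\gamma.\label{eq:weights}
\end{align}

The method keeps an estimate $\x$ and a mirror iterate $\z$. With $\bC_\x=\nabla^2\Phi(\x)^{-1}$, define
\begin{align}
\Gamma(\x,\z)&=8N+\inn{\nabla\Phi(\x)}{\x-\z},\\
\bar\bS(\x,\z)&=\bC_\x+\frac{N}{\Gamma(\x,\z)}\,\bC_\x\#\bC_\z,\\
\bS(\x,\z)&=\Big(\bar\bS(\x,\z)^{-1}+\tfrac1N\nabla\Phi(\x)\nabla\Phi(\x)^T\Big)^{-1}.
\end{align}
By (F1) and \eqref{eq:weights}, $\Gamma\ge6N$. Search directions are Gaussian with covariance $\bS$. They must be short enough for $f$ to be smooth along them at $\x$, and long enough to estimate the gradient in the geometry of $\z$. The geometric mean balances these two needs. The rank-one term keeps a descent step from moving quickly toward the boundary.

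Given $0<\eps\le\Delta_0$ and a sufficiently large universal constant $C_0$, set
\begin{align}
\kappa=\Big\lceil C_0\log\Big(N\Big(2+\frac{\cL+\Delta_0}{\eps}\Big)\Big)\Big\rceil,\qquad
\eps'=\frac{\eps}{\kappa^4},\qquad
K=\Big\lceil40\kappa^8N\max\{1,\sqrt{\cL/\eps}\}\Big\rceil.\label{eq:param}
\end{align}
The notation $\tO$ hides powers of $\kappa$. The method is stated as Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Accelerated Randomized Bregman Descent (ARBD).}\label{alg}
Set $\z^0=\x^0$.\\
\For{$k=0,1,\dots,K-1$}{
\lIf{$\Delta_k\le\eps'$}{\Return $\x^k$}
Set $\tau_k=\kappa^{-3}\min\{1,\sqrt{\Delta_k/\cL}\}$, $t_k=\tau_k^{3/2}/\sqrt N$ and $\bS_k=\bS(\x^k,\z^k)$.\\
Draw $\kappa$ independent points $\y=\x^k+t_k\v$, $\v\sim\mathcal N(0,\bS_k)$. Call $\y$ \textit{acceptable} if\\
\qquad $\y\in\inte\cX$, \quad $\Phi(\y)\le\Phi(\x^k)+\tau_k/2$, \quad $\inn{\nabla f(\y)}{\y-\x^k}\le-\tau_k\Delta_k/N$.\\
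\eIf{some $\y$ is acceptable}{
\textit{Descent step:} $\x^{k+1}=\y$, $\z^{k+1}=\z^k$, $\Delta_{k+1}=\Delta_k$.
}{
\textit{Momentum step:} $\beta_k=\tau_k/\Gamma(\x^k,\z^k)$,\\
$\x^{k+1}=(1-\beta_k)\x^k+\beta_k\z^k$, \quad $\Delta_{k+1}=(1-\beta_k)\Delta_k$.\\
Draw a new $\v\sim\mathcal N(0,\bS_k)$ and set $\bxi=\dfrac{N\beta_k}{\kappa^2\Delta_{k+1}}\inn{\nabla f(\x^{k+1})}{\v}\,\bS_k^{-1}\v$.\\
Let $\tilde\bxi=\bxi$ if $|\bxi|_{\bC_{\z^k}}\le1/2$, and $\tilde\bxi=0$ otherwise.\\
$\z^{k+1}=\argmin_\u\;\inn{\tilde\bxi}{\u}+D_\Phi(\u,\z^k)$.
}}
\Return $\x^K$
\end{algorithm}

Each iteration makes at most $\kappa+1$ queries. On a box, $\Phi$ is a sum of scalar functions and $\bS_k$ is a diagonal matrix minus a rank-one matrix. The work per query is then $\mathcal O(N)$ scalar operations and evaluations of one-dimensional barriers.

\section{Convergence Analysis of ARBD}
The iterates $\x^k$ and $\z^k$ can be far apart, so self-concordance gives no useful comparison between their Hessians. The following lemma supplies one.

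\begin{lemma}\label{lem:geometry}
Let $\cK\subset\reals^d$ be a convex body, let $\x,\z\in\inte\cK$, and put $\Gamma_\cK=4d+\inn{\nabla\Phi_\cK(\x)}{\x-\z}\ge3d$. Let $\rho_1\ge\dots\ge\rho_d$ be the square roots of the eigenvalues of $\nabla^2\Phi_\cK(\x)\nabla^2\Phi_\cK(\z)^{-1}$. Then
\begin{align}
\norm{\z-\x}_\x\le|\z-\x|_{\nabla^2\Phi_\cK(\x)}\le\Gamma_\cK,\qquad \rho_j\le\frac{c_0\Gamma_\cK}{j}\quad(1\le j\le d).
\end{align}
\end{lemma}

Up to a term of order $d$, the number $\Gamma_\cK$ is the rate at which the barrier falls as $\x$ moves toward $\z$. A large mismatch between the Hessians is therefore accompanied by a fast decrease of a function that is bounded below.

Assumptions~\ref{ass:basic} and \ref{ass:chord} are in force for the rest of this section. Put $M=\kappa^6\cL$, so that $M\tau_k^2\le\Delta_k$.

\begin{lemma}\label{lem:directions}
Let $\x,\z\in\inte\cX$, $\bS=\bS(\x,\z)$ and $\Gamma=\Gamma(\x,\z)$. Then
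\begin{align}
\tr(\bC_\z\bS^{-1})\le\frac{\kappa\Gamma^2}{N},\qquad
\tr(\bC_\x^{-1}\bS)\le\kappa N,\qquad
|\nabla\Phi(\x)|_\bS^2\le N.\label{eq:traces}
\end{align}
Moreover, for $0<t\le\kappa^{-3}N^{-1/2}$, the set
\begin{align}
\cV_t=\{\v:\ \x\pm t\v\in\inte\cX,\ \ D_f(\x\pm t\v,\x)\le Mt^2\}
\end{align}
has probability at least $0.98$ under $\mathcal N(0,\bS)$.
\end{lemma}

To measure progress, choose $\x'\in\inte\cX$ with $f(\x')-f^*\le\eps'/2$. Let $\u=(1-\eta)\x'+\eta\x^0$, where $\eta=\eps'/(2\Delta_0)$, so that $f(\u)-f^*\le\eps'$. Define
\begin{align}
\cE_k=\frac{N}{\Delta_k}\big(f(\x^k)-f^*\big)+\kappa^2D_\Phi(\u,\z^k)+\big(\Phi(\x^k)-\Phi(\x^0)\big).\label{eq:potential}
\end{align}
All three terms are nonnegative. Call iteration $k$ \textit{steep} if $|\nabla f(\x^k)|_{\bS_k}>5\Delta_k/\sqrt{N\tau_k}$. The next two lemmas treat the two kinds of step, conditionally on the past.

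\begin{lemma}\label{lem:large}
A descent step satisfies $\cE_{k+1}\le\cE_k-\tau_k/2$. A steep iteration takes a descent step with probability at least $1-0.9^\kappa$.
\end{lemma}

\begin{lemma}\label{lem:small}
Suppose that iteration $k$ is not steep, takes a momentum step, and has $\cE_k\le20\kappa^3N$. Then, in expectation over the new direction,
\begin{align}
\E[\cE_{k+1}]\le\cE_k-\tau_k/2+10N\beta_k.
\end{align}
\end{lemma}

The sum of the $\beta_k$ is only logarithmic, because $\Delta_k$ shrinks by the factor $1-\beta_k$. Hence the single potential \eqref{eq:potential} bounds both the error and the number of iterations.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:chord} hold, and let $0<\eps\le\Delta_0$. Algorithm~\ref{alg} makes at most
\begin{align}
\mathcal O\Bigg(\kappa^9N\Bigg(1+\sqrt{\frac{\sum_iL_iN_i^{1-\gamma}}{\eps}}\Bigg)\Bigg)
\end{align}
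queries, where $\kappa$ is the logarithm in \eqref{eq:param}. With probability at least $9/10$, its output $\hat\x$ satisfies $f(\hat\x)-f^*\le\eps$.
\end{theorem}

\begin{remark}[Composite objectives]
Known continuous convex terms $r_i(\x_i)$ can be added to $f$. Replace $\cX_i$ by $\{(\x_i,s_i):\x_i\in\cX_i,\ r_i(\x_i)\le s_i\le1+\max r_i\}$ and minimize $f(\x)+\sum_is_i$, with $\Delta_0$ taken for this lifted problem. Projection onto $\x_i$ does not increase the global norm of a segment, so Assumption~\ref{ass:chord} holds with the same $L_i$. For $n=1$ this allows a nonseparable regularizer.
\end{remark}

The theorem is sharp up to logarithms in its two main regimes, as a consequence of the lower bound of \cite{dorn2026}.

\begin{prop}\label{prop:lower}
Suppose that a randomized algorithm with a budget of $T$ queries finds an $\eps$-solution with probability $9/10$ for every $f$ satisfying Assumptions~\ref{ass:basic} and \ref{ass:chord} with $\Delta_0=\cL$.
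\begin{itemize}
\item[(i)] If $n=1$, $\gamma=1$, $\cX$ is a Euclidean ball and $\eps\le c\cL$, then $T\ge cN\min\{N,\sqrt{\cL/\eps}\}$.
\item[(ii)] If $n=N$, the $L_i$ are equal and $\eps\le c\cL/\log(2N)$, then $T\ge cN\min\{N,\sqrt{\cL/(\eps\log(2N))}\}$ for every $\gamma$.
\end{itemize}
\end{prop}

\section{Applications}
The corollaries below assume Assumption~\ref{ass:basic} and have the success probability of Theorem~\ref{thm:main}.

\subsection{Burg's entropy and Poisson inverse problems}
Remark~\ref{rem:examples}(iii) gives the following result.
\begin{corollary}
Let $\cX=\prod_i[0,U_i]$, and suppose that $-L_i\log x_i-f(\x)$ is convex in $x_i$ for each $i$. Then $\tO(N+N\sqrt{\sum_iL_i/\eps})$ queries suffice.
\end{corollary}
This is the smoothness condition that \cite{gao2020} verifies for the Poisson objective $D_{\rm KL}(\b,\A\x)$, with $L_i=\norm{\b}_1$. The RBCD bound is proportional to $\eps^{-1}$ times the initial IS distance, which is infinite when the solution has a zero entry. Our bound does not contain that distance. With $n=1$, Theorem~\ref{thm:main} also gives $\tO(N+N^{3/2}\sqrt{\norm{\b}_1/\eps})$ queries on any convex body in whose interior $\A\x>0$. These are black-box bounds, and methods that use the entries of $\A$ may be cheaper.

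\subsection{Shannon and von Neumann entropies}
Remark~\ref{rem:examples}(ii) gives the following result, with $n=1$.
\begin{corollary}
Let $\cX$ be any convex body. Suppose that $f$ is $L$-smooth relative to one of the entropies in Remark~\ref{rem:examples}(ii), with total mass at most $m$. Then $\tO(N+N\sqrt{Lm/\eps})$ queries suffice, and the affine map inside the entropy need not be known.
\end{corollary}
This covers the relative-entropy regression $D_{\rm KL}(\A\x,\b)$ of \cite{gao2020}. It also covers the entropy-smooth classes on the simplex and on density matrices, for which deterministic gradient methods need $\Omega(L/\eps)$ gradients in high dimension \cite{aguirre2026}.

\subsection{Unknown reference functions}
Apply Proposition~\ref{prop:tsp} to each block with $\eta=\eps/(2\Delta_0)$. Shrinking $\cX$ keeps its centroid and raises the optimal value by at most $\eps/2$.
\begin{corollary}
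Suppose that $L_ih_i-f$ is convex in block $i$, where $h_i$ satisfies the hypotheses of Proposition~\ref{prop:tsp} on $\cX_i$ with oscillation at most $\Omega_i$. Then $\tO(N+N\sqrt{\sum_iL_i\Omega_i/\eps})$ queries suffice. The method uses the numbers $L_i\Omega_i$ but not the functions $h_i$.
\end{corollary}

\section{Conclusion}
For convex objectives on convex bodies, relative smoothness along chords yields the accelerated exponent in scalar queries, down to and including the order of Burg's entropy. The reference function can be built from the feasible set. We do not know whether the factor $N_i^{1-\gamma}$ is necessary for large blocks with $\gamma<1$. Nor do we know whether acceleration is possible for every reference function, including those whose curvature blows up inside the domain.

\appendix
Throughout, $C_0$ is taken large. Then $\kappa\ge10^4$, and $\kappa$ exceeds any fixed multiple of $\log\kappa$, $\log(eN)$ and $\log(2+(\cL+\Delta_0)/\eps)$. In particular, $e^{-\kappa/10}$ times any fixed polynomial in $\kappa$, $N$ and $(\cL+\Delta_0)/\eps$ is as small as we wish.

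\subsection{Proof of Lemma~\ref{lem:descent}}
(i) Let $\sigma=\norm{\v}_\x>0$, and use the segment with endpoints $\x\pm\v/\sigma$. Its length is $2\norm{\v}/\sigma$. The points $\x$ and $\x+\v$ have parameters $1/2$ and $(1+\sigma)/2\le3/4$, and $e_\gamma''\le20$ between them. Hence
\[
D_\phi(\x+\v,\x)\le L(2\norm{\v}/\sigma)^\gamma\cdot10(\sigma/2)^2\le5L\norm{\v}^\gamma\sigma^{2-\gamma}.
\]
(ii) At $\x=\a+t(\b-\a)$ we have $\norm{\b-\a}_\x\le1/\min\{t,1-t\}$. So the second derivative of $\phi$ along the segment is at most $L\norm{\b-\a}^\gamma e_\gamma''(t)$.\qed

\subsection{Proof of Remark~\ref{rem:examples}}
We use Lemma~\ref{lem:descent}(ii). Part (i) follows from $\norm{\v}\le\norm{\v}_\x$. Let $\dot\ell_j$ be the derivative of $\ell_j$ along $\v$. Nonnegativity at $\x\pm\v/\norm{\v}_\x$ gives $|\dot\ell_j|\le\norm{\v}_\x\ell_j(\x)$. This proves (iii), where the second derivative is $\sum_jb_j\dot\ell_j^2/\ell_j^2$.

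Since $\v/\norm{\v}$ is a difference of two points of $\cK$, we have $\sum_j|\dot\ell_j|\le2m\norm{\v}$ in (ii). Thus $\sum_j\dot\ell_j^2/\ell_j\le2m\norm{\v}\norm{\v}_\x$.

In the matrix case the second derivative is $\tr(\dot\bP\,J(\dot\bP))$, where $J(\bQ)=\int_0^\infty(\bP+s\mathbf I)^{-1}\bQ(\bP+s\mathbf I)^{-1}ds$. The map $J$ preserves the semidefinite order, $J(\bP)=\mathbf I$, and $\pm\dot\bP\preceq\norm{\v}_\x\bP$. So $J(\dot\bP)$ has operator norm at most $\norm{\v}_\x$, while $\dot\bP$ has trace norm at most $2m\norm{\v}$.\qed

\subsection{Proof of Proposition~\ref{prop:tsp}}
Letting $\v\to\w$ in \eqref{eq:tsp} and using continuity gives
\begin{align}
\nabla^2h((1-s)\u+s\w)\preceq s^{-1}\nabla^2h(\w),\qquad\u\in\cK,\ \w\in\inte\cK,\ s\in(0,1].\label{eq:hess}
\end{align}

We first bound the gradient. Fix $\x\in\cK^\eta$ and $\y\in\cK$. By the Minkowski--Radon inequality, the centroid is a convex combination of $\y$, with weight $1/(d+1)$, and another point of $\cK$. Hence $\x=(1-t_0)\u+t_0\y$ for some $\u\in\cK$, where $t_0=\eta/(d+1)\le1/4$.

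Let $\varphi(t)=h((1-t)\u+t\y)$. By \eqref{eq:hess}, $t\varphi''(t)$ is nondecreasing. The second difference of $\varphi$ at $1/4,1/2,3/4$ is at most $2\Omega$, so $\varphi''\le32\Omega$ somewhere in $[1/4,3/4]$. Therefore $\varphi''(t)\le32\Omega/t$ for $t\le1/4$. Convexity gives $\varphi'(1/4)\ge-4\Omega$, and so
\[
-(4+32\log(1/t_0))\Omega\le(1-t_0)\varphi'(t_0)=\inn{\nabla h(\x)}{\y-\x}\le\Omega.
\]
Thus $|\inn{\nabla h(\x)}{\v}|\le G\norm{\v}_\cK$ on $\cK^\eta$, where $G=(5+32\log(1/t_0))\Omega$.

Now let $\x\in\inte\cK^\eta$ and $\norm{\v}_{\cK^\eta,\x}=1$. For $0\le s\le1/2$, the point $\x$ is a convex combination of $\x-\v$ and $\x+s\v$, with weight at least $2/3$ on the latter. Integrating \eqref{eq:hess} over $s$ gives
\[
\tfrac13\v^T\nabla^2h(\x)\v\le\inn{\nabla h(\x+\v/2)-\nabla h(\x)}{\v}\le2G\norm{\v}_\cK\le2G\norm{\v}_{\cK^\eta}.
\]
By homogeneity, Lemma~\ref{lem:descent}(ii) applies with $L=6G\le250\,\Omega\log(1/t_0)$.\qed

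\subsection{Proof of Lemma~\ref{lem:geometry}}
Write $\psi=\Phi_\cK$ and $b=\inn{\nabla\psi(\x)}{\x-\z}$. By (F2), $\norm{\cdot}_\x\le|\cdot|_{\nabla^2\psi(\x)}$. Let $r=|\z-\x|_{\nabla^2\psi(\x)}$ and $\y=(\x+\z)/2$. Then (F1) and (F2) give
\[
2d\ge\inn{\nabla\psi(\y)}{\z-\x}\ge-b+\frac{r^2}{2+r}\ge-b+r-2,
\]
so $r\le\Gamma_\cK$.

For the eigenvalues, take independent $X\sim p_\x$ and $Y\sim p_\z$. Fix $j$, and let $s=j/\Gamma_\cK\le1/3$ and $W=(1-s)X+sY$. We estimate the mutual information $I(Y;W)$ from both sides.

The vector $W$ lies in $\cK$ and has mean $\x+s(\z-\x)$. By the maximum entropy property in (F1) and the convexity of $\psi$,
\begin{align*}
I(Y;W)&=\Ent(W)-\Ent(X)-d\log(1-s)\\
&\le\psi(\x)-\psi(\x+s(\z-\x))+2ds\le s(b+2d)\le j.
\end{align*}

Choose linear coordinates in which $X$ has covariance $\mathbf I$ and $Y$ has covariance $\diag(\rho_1^2,\dots,\rho_d^2)$. Let $\pi$ be the projection onto the first $j$ coordinates. Projecting cannot increase mutual information, and adding an independent vector cannot decrease entropy. Hence
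\[
I(Y;W)\ge\Ent(\pi W)-\Ent((1-s)\pi X)\ge\Ent(s\pi Y)-\Ent(\pi X).
\]
The marginal $\pi Y$ is log-concave, so (F3) gives $\Ent(s\pi Y)\ge j\log(s\rho_j/c_1)$. The Gaussian maximizes entropy for a given covariance, so $\Ent(\pi X)\le j\log\sqrt{2\pi e}$. Comparing the two bounds yields $s\rho_j\le ec_1\sqrt{2\pi e}=:c_0$.\qed

\subsection{Proof of Lemma~\ref{lem:directions}}
Let $\Gamma_i$ be the number in Lemma~\ref{lem:geometry} for $(\cX_i,\x_i,\z_i)$. By \eqref{eq:weights}, $\Gamma=\sum_i\omega_i\Gamma_i$. In each block choose coordinates in which $\bC_\x=\mathbf I$ and $\bC_\z=\diag(\rho_j^2)$. The weights $\omega_i$ cancel in these ratios, so Lemma~\ref{lem:geometry}, summed over all blocks, gives $\sum_j\rho_j\le c_0\log(eN)\Gamma$. In these coordinates
\[
\bar\bS=\diag(s_j),\qquad s_j=1+N\rho_j/\Gamma,\qquad\sum_js_j\le\kappa N.
\]

\textit{Step 1: the bounds \eqref{eq:traces}.} The second bound follows from $\bS\preceq\bar\bS$, and the third from $\bS^{-1}\succeq\nabla\Phi(\x)\nabla\Phi(\x)^T/N$. For the first, note that $\cX$ contains the ellipsoid $\{\y:|\y-\z|_{\nabla^2\Phi(\z)}\le1\}$, and that $\inn{\nabla\Phi(\x)}{\y-\x}\le2N$ on $\cX$. Maximizing over the ellipsoid gives $|\nabla\Phi(\x)|_{\bC_\z}\le\Gamma$. Hence
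\[
\tr(\bC_\z\bS^{-1})\le\sum_j\frac{\rho_j^2}{s_j}+\frac{\Gamma^2}{N}\le\frac{\Gamma}{N}\sum_j\rho_j+\frac{\Gamma^2}{N}\le\frac{\kappa\Gamma^2}{N}.
\]

\textit{Step 2: Gaussian vectors are short in the local norm.} Let $\y\in\inte\cX_i$ and $G\sim\mathcal N(0,\nabla^2\Phi_{\cX_i}(\y)^{-1})$. Let $q$ be the Minkowski functional of $\cX_i-\y$. If $X\sim p_\y$, then $q(X-\y)\le1$. Since $\norm{G}_\y=\max\{q(G),q(-G)\}$, (F4) gives $\E\norm{G}_\y\le\kappa/4$. For $N_i=1$ this follows directly from $\norm{\cdot}_\y\le|\cdot|_{\nabla^2\Phi_{\cX_i}(\y)}$. That inequality also shows, in any dimension, that $\norm{G}_\y$ is a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration,
\begin{align}
\PP(\norm{G}_\y>\kappa/2)\le e^{-\kappa^2/32}\le e^{-\kappa}.\label{eq:gauss}
\end{align}

\textit{Step 3: separation of scales.} Let $\v\sim\mathcal N(0,\bar\bS)$. Its blocks are independent. Write $\v_i=\sum_{l=0}^{Q-1}\v_{i,l}$, where $\v_{i,l}$ keeps the coordinates with $2^l\le s_j<2^{l+1}$, and $Q\le\kappa$.

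The covariance of $\v_{i,l}$ is at most $2^{l+1}$ times the $i$-th block of $\bC_\x$. For $l\ge1$ we have $\rho_j=(s_j-1)\Gamma/N\ge s_j$, so $s_j\le2^{-l}\rho_j^2$. Thus the covariance is also at most $2^{-l}$ times the $i$-th block of $\bC_\z$. Apply \eqref{eq:gauss} and (F5) at $\x_i$ and at $\z_i$, and recall that $\norm{\cdot}\le\norm{\cdot}_\y$ for every interior $\y$. With probability at least $1-2n\kappa e^{-\kappa}\ge0.99$,
\begin{align}
\norm{\v_{i,l}}_{\x_i}\le\frac{\kappa\,2^{l/2}}{\sqrt{\omega_i}},\qquad
\norm{\v_{i,l}}\le\frac{\kappa\,2^{-l/2}}{\sqrt{\omega_i}}\qquad\text{for all }i,l.\label{eq:scales}
\end{align}
Condition on \eqref{eq:scales}. The blocks remain independent and symmetric.

\textit{Step 4: curvature.} Let $R_i$ be the sum of the $s_j$ in block $i$. Then $N_i\le R_i$, and $2^l\le R_i\le\kappa N$ whenever $\v_{i,l}\ne0$. Thus $\norm{tQ\v_{i,l}}_{\x_i}\le\kappa^{-1/2}\le1/2$, and in particular $\x\pm t\v\in\inte\cX$. Take any $\y\in\inte\cX$ with $\y_i=\x_i$. Convexity, \eqref{eq:descent}, \eqref{eq:scales} and \eqref{eq:weights} give
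\[
D_f(\y+t\v_i,\y)\le\frac1Q\sum_lD_f(\y+tQ\v_{i,l},\y)\le5t^2\kappa^4\frac{L_i}{\omega_i}R_i^{1-\gamma}\le5t^2\kappa^4\frac{\cL}{N}R_i.
\]
Add the blocks $t\v_i$ to $\x$ one at a time. Each linear term has mean zero, because $\v_i$ is symmetric and independent of the earlier blocks. Therefore
\[
\E D_f(\x\pm t\v,\x)=\E f(\x\pm t\v)-f(\x)\le5t^2\kappa^5\cL.
\]
By Markov's inequality, $\v\in\cV_t$ with conditional probability at least $1-10/\kappa\ge0.99$. So $\cV_t$ has probability at least $0.98$ under $\mathcal N(0,\bar\bS)$. The set is symmetric and convex, and $\bS\preceq\bar\bS$, so (F5) completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:large}}
Drop the index $k$, and put $\delta=\tau\Delta/N$ and $\g=\nabla f(\x)$. An acceptable point satisfies $f(\y)\le f(\x)+\inn{\nabla f(\y)}{\y-\x}\le f(\x)-\delta$. So the first term of $\cE$ falls by at least $\tau$, the second is unchanged, and the third rises by at most $\tau/2$.

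In a steep iteration, $t|\g|_\bS>5\delta$. Also $Mt^2\le\delta$ and $2t\le\kappa^{-3}N^{-1/2}$. Consider the events
\[
\inn{\g}{\v}\le-|\g|_\bS,\qquad\v\in\cV_{2t},\qquad|\inn{\nabla\Phi(\x)}{\v}|\le10\sqrt N,\qquad|\v|^2_{\nabla^2\Phi(\x)}\le100\kappa N.
\]
The first has probability above $0.15$. By Lemma~\ref{lem:directions} and Markov's inequality, the other three fail with total probability at most $0.04$. So all four hold with probability at least $0.1$. In that case $\y=\x+t\v$ is interior, and
\[
\inn{\nabla f(\y)}{t\v}\le f(\x+2t\v)-f(\x+t\v)\le t\inn{\g}{\v}+D_f(\x+2t\v,\x)\le-5\delta+4\delta.
\]
By (F2) and $\tau\le\kappa^{-3}$, also $\Phi(\y)-\Phi(\x)\le10\tau^{3/2}+100\kappa\tau^3\le\tau/2$. Hence each of the $\kappa$ trials is acceptable with probability at least $0.1$.\qed

\subsection{Proof of Lemma~\ref{lem:small}}
Drop the index $k$, and mark the values at $k+1$ by a plus sign. Put
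\[
\d=\beta(\z-\x),\quad\g=\nabla f(\x),\quad\g^+=\nabla f(\x^+),\quad D=D_f(\x,\x^+),\quad\tilde D=ND/\Delta,\quad\alpha=N\beta/\Delta^+.
\]
Note that $\beta\le1/2$ and $\Delta>\eps'$.

\textit{Step 1: the gradient changes little.} Let $\Gamma_i$ be as in the proof of Lemma~\ref{lem:directions}, and let $w_i=\omega_i\Gamma_i/\Gamma$. These weights sum to $1$. By Lemma~\ref{lem:geometry} and $\norm{\z_i-\x_i}\le1$,
\[
\norm{2\d_i/w_i}_{\x_i}\le\frac{2\tau}{\omega_i}\le\frac12,\qquad\norm{2\d_i/w_i}\le\frac{2\tau}{\omega_i\Gamma_i}.
\]
Convexity, \eqref{eq:descent}, $\Gamma_i\ge N_i$ and \eqref{eq:weights} now give
\begin{align}
D\le\inn{\g^+-\g}{\d}\le D_f(\x+2\d,\x)\le\sum_iw_iD_f(\x+2\d_i/w_i,\x)\le\frac{20\tau^2\cL}{N}.\label{eq:drift}
\end{align}
In particular, $\tilde D\le1$.

Let $0<s\le\kappa^{-3}N^{-1/2}$. The event $\inn{\g^+-\g}{\v}\ge|\g^+-\g|_\bS$ has probability above $0.15$ under $\mathcal N(0,\bS)$, so some $\v\in\cV_s$ satisfies it. For this $\v$,
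\[
f(\x)-D+s\inn{\g^+}{\v}\le f(\x+s\v)\le f(\x)+s\inn{\g}{\v}+Ms^2,
\]
where the first inequality is convexity at $\x^+$. Thus $s|\g^+-\g|_\bS\le D+Ms^2$. Take $s=\sqrt{D/M}$, which is allowed by \eqref{eq:drift}, or let $s\to0$ if $D=0$. This gives $|\g^+-\g|_\bS^2\le4MD\le4\Delta D/\tau^2$. Since the iteration is not steep,
\begin{align}
\frac{N\tau^2}{\Delta^2}|\g^+|_\bS^2\le50\tau+8\tilde D.\label{eq:gplus}
\end{align}

\textit{Step 2: the estimator.} We have $\E\bxi=\alpha\g^+/\kappa^2$ and $\alpha\le2N\tau/(\Gamma\Delta)$. By \eqref{eq:traces} and \eqref{eq:gplus},
\[
\sigma^2:=\frac{\alpha^2}{\kappa^4}|\g^+|_\bS^2\tr(\bC_\z\bS^{-1})\le\frac{4(50\tau+8\tilde D)}{\kappa^3}\le\frac{232}{\kappa^3}.
\]
The Gaussian fourth-moment formula gives $\E|\bxi|_{\bC_\z}^2\le3\sigma^2$, and so
\begin{align}
\kappa^2\,\E|\bxi|_{\bC_\z}^2\le\tau/8+\tilde D.\label{eq:variance}
\end{align}

A centered Gaussian vector $G$ with $\E|G|^2=1$ satisfies $\E e^{|G|^2/4}\le\sqrt2$. Apply this to normalized versions of $\inn{\g^+}{\v}$ and $\bC_\z^{1/2}\bS^{-1}\v$. It shows that $|\bxi|_{\bC_\z}\le\kappa\sigma\le1/2$ except with probability $3e^{-\kappa/4}$. By the Cauchy--Schwarz inequality,
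\begin{align}
\E|\bxi-\tilde\bxi|_{\bC_\z}\le e^{-\kappa/8}.\label{eq:bias}
\end{align}

\textit{Step 3: the mirror term.} The update is $\nabla\Phi(\z^+)=\nabla\Phi(\z)-\tilde\bxi$. Applying (F2) to $\Phi^*$ gives
\[
D_\Phi(\u,\z^+)-D_\Phi(\u,\z)=\inn{\tilde\bxi}{\u-\z}+D_{\Phi^*}(\nabla\Phi(\z^+),\nabla\Phi(\z))\le\inn{\tilde\bxi}{\u-\z}+|\tilde\bxi|^2_{\bC_\z}.
\]
The lower bound in (F2) implies $|\u-\z|_{\nabla^2\Phi(\z)}\le2D_\Phi(\u,\z)+1$. By \eqref{eq:bias}, the truncation therefore contributes at most
\[
\kappa^2\,\E\inn{\tilde\bxi-\bxi}{\u-\z}\le e^{-\kappa/8}(40\kappa^3N+\kappa^2)\le\tau/4.
\]
The last inequality holds because $\Delta>\eps'$ implies
\begin{align}
\tau\ge\kappa^{-5}\min\{1,\sqrt{\eps/\cL}\}.\label{eq:taumin}
\end{align}
Together with \eqref{eq:variance}, we obtain
\begin{align}
\kappa^2\,\E[D_\Phi(\u,\z^+)-D_\Phi(\u,\z)]\le\alpha\inn{\g^+}{\u-\z}+\tilde D+3\tau/8.\label{eq:term2}
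\end{align}

\textit{Step 4: the objective term.} Add the relations
\[
f(\x)=f(\x^+)+\inn{\g^+}{\x-\x^+}+D,\qquad f(\u)\ge f(\x^+)+\inn{\g^+}{\u-\x^+}
\]
with weights $1-\beta$ and $\beta$, subtract $f^*$, and multiply by $N/\Delta^+$. Since $\alpha(f(\u)-f^*)\le\alpha\eps'\le2N\beta$,
\begin{align}
\frac{N(f(\x^+)-f^*)}{\Delta^+}\le\frac{N(f(\x)-f^*)}{\Delta}+\alpha\inn{\g^+}{\z-\u}-\tilde D+2N\beta.\label{eq:term1}
\end{align}

\textit{Step 5: the barrier term.} By Lemma~\ref{lem:geometry}, $|\d|_{\nabla^2\Phi(\x)}\le\beta\sum_i\sqrt{\omega_i}\,\Gamma_i\le\tau$. So (F2) gives
\begin{align}
\Phi(\x^+)-\Phi(\x)\le-\beta(\Gamma-8N)+\tau^2=-\tau+8N\beta+\tau^2.\label{eq:term3}
\end{align}
Add \eqref{eq:term2}, \eqref{eq:term1} and \eqref{eq:term3}, and use $\tau\le1/8$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The number of queries is at most $(\kappa+1)K$. For the accuracy, define
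\[
Z_k=\cE_k+10N\log\frac{2\Delta_k}{\eps'}+\frac12\sum_{l<k}\tau_l.
\]
Every iterate that the algorithm reaches has $\Delta_k>\eps'/2$, so all terms are nonnegative.

The uniform density on $(1-\eta)\x_i'+\eta\cX_i$ has mean $\u_i$. By (F1), $\Phi_{\cX_i}(\u_i)\le\Phi_{\cX_i}(\x_i^0)+N_i\log(1/\eta)$. Since $\nabla\Phi(\x^0)=0$, it follows that $D_\Phi(\u,\z^0)\le2N\log(1/\eta)$. Also $\log(1/\eta)=\log(2\kappa^4\Delta_0/\eps)\le\kappa/4$. Hence
\[
Z_0\le N+(2\kappa^2+10)N\kappa/4\le\kappa^3N.
\]

Call an iteration \textit{bad} if it is steep and takes a momentum step. Freeze the process $Z$ when the algorithm returns or when $Z_k\ge20\kappa^3N$. At the first bad iteration, freeze it at its value before that iteration. A momentum step lowers $\log\Delta_k$ by at least $\beta_k$. By Lemmas~\ref{lem:large} and \ref{lem:small}, the frozen process is therefore a nonnegative supermartingale. The maximal inequality shows that it reaches $20\kappa^3N$ with probability at most $1/20$. By Lemma~\ref{lem:large}, a bad iteration occurs with probability at most $0.9^\kappa K\le1/20$.

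Outside these two events, $Z_k<20\kappa^3N$ throughout the run. If all $K$ iterations were executed, \eqref{eq:taumin} would give $Z_K\ge\frac12\sum_{l<K}\tau_l\ge20\kappa^3N$. So the algorithm returns at some $k$ with $\Delta_k\le\eps'$, and
\[
f(\x^k)-f^*\le\Delta_kZ_k/N\le20\kappa^3\eps'\le\eps.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
We use \cite[Theorem~2.1 and Corollary~2.2]{dorn2026}. Consider convex quadratics on $\reals^N$ with Hessian at most $\lambda\mathbf I$ and a minimizer in the unit ball, and let $\eps\le\lambda/32$. Any randomized algorithm that finds an $\eps$-solution with probability $2/3$ needs at least $\frac{N}{4096}\min\{N,\sqrt{\lambda/\eps}\}$ exact function values. Two values of a quadratic determine one directional derivative. Also $f(0)-f^*\le\lambda/2$.

On the unit ball these quadratics are $(4\lambda,1)$-chord smooth, by Remark~\ref{rem:examples}(i). This proves (i).

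For (ii), affine invariance lets us take $\cX=[-w,w]^N$ with $w=c_3\sqrt{\log(2N)/N}$. Compose the quadratic with a uniformly random orthogonal map. For large $c_3$, its minimizer lies in $\cX$ with probability at least $9/10$. Assumption~\ref{ass:chord} holds with $L_i=4\lambda w^2$ for every $\gamma$, so $\cL=4c_3^2\lambda\log(2N)$. The given algorithm then minimizes the quadratic with probability at least $0.81$, and the cited bound applies.\qed

\end{document}
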